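\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\dd{\,{\rm d}}
\def\bR{\mathbb{R}}
\def\tr{\mathop{\rm tr}}

\begin{document}

\title{\bf\large The Inverse Eigenvalue Problem for Goodness-of-Fit Tests Based on Integral Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting null distributions that Hankel transform tests for gamma distributions, with given shape $\alpha\ge1/2$, can have as the weight ranges over measures of infinite support. The limits with known and with estimated rate are weighted sums of chi-square variables. We prove that two positive summable sequences occur as their coefficients if and only if they interlace strictly. The existence assertion is a case of a two-spectra theorem for every continuous correlation kernel $R$ on a half-line such that $R(s,t)\to0$ as $t\to\infty$. For strictly totally positive kernels this condition is also necessary. The theorem applies to Laplace and sine transform tests for continuous natural exponential families. For regular families of multivariate densities with a compact parameter set, and under a nondegeneracy condition, we show that the weight alone can make a transform test consistent and asymptotically distribution-free. Finally, we prove the eigenvalue conjectures of Hadjicosta and Richards for all $\alpha\ge1/2$.
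\end{abstract}

\tableofcontents

\section{Introduction}

Many goodness-of-fit statistics integrate, against a weight, the squared difference between an empirical transform and its value under the null hypothesis. The limit of such a statistic is $\sum_k\delta_k\chi^2_{1k}$, where the $\chi^2_{1k}$ are independent $\chi^2_1$ variables and the $\delta_k$ are the eigenvalues of a covariance operator. Finding these eigenvalues has been a central difficulty since the work of Darling \cite{Dar}, and it has been approached one weight at a time. Baringhaus and Taherizadeh \cite{BT} and Hadjicosta and Richards \cite{HR,HR2} treated Hankel transform tests for the exponential, gamma and Wishart distributions. Gaussian-weighted tests of normality were analyzed recently by Ebner, et al.\ \cite{EE} and by Gkoumas, et al.\ \cite{GPT}.

Hadjicosta and Richards \cite{HR} observed that the need to find the null distribution limits the choice of the weight. For their weight they proved that the eigenvalues are simple and satisfy interlacing inequalities, and they conjectured sharper inequalities. In this paper we reverse the problem: we prescribe the eigenvalues and ask for the weight. We find that strict interlacing is the only restriction, even if the limits with known and with estimated parameter are prescribed simultaneously.

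The closest earlier results concern two special classes of operators. For the Green's function of a string with finitely many beads, the two-spectra problem is solved by Stieltjes' continued fractions; see Gantmacher and Krein \cite[Supplement II]{GK}. For Hankel operators, inverse problems with one spectrum and with two spectra were solved by Megretskii, Peller and Treil \cite{MPT} and by G\'erard and Grellier \cite{GG}, respectively. Those solutions rest on a second-order difference equation or on a commutation relation with the shift. Our theorem requires no algebraic structure. It uses topological degree, a familiar tool in matrix inverse eigenvalue problems \cite{Fr}; the new step is to deform an arbitrary kernel to that of a string.

Section \ref{sec2} collects notation and the classical result on strings. In Section \ref{sec3} we prove the general inverse theorem, and its converse for strictly totally positive kernels. In Section \ref{sec4} we characterize the limiting distributions of Hankel transform tests, treat natural exponential families, and construct asymptotically distribution-free tests for multivariate families with compact parameter sets.

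In Section \ref{sec5} we return to the weight of \cite{HR}. For all $\alpha\ge1/2$, we prove the three conjectures made there: on the spectrum of the covariance operator, on a generalized Lambert series, and on strict interlacing. The first two were known for $\alpha=1$ and $\alpha=2$; see \cite[Subsection 3.3]{HR}.

Our inverse theorems assert existence. The weights need not have densities, and we make no claim about their uniqueness or about the finite-sample accuracy of the limits.

\section{Covariance Operators and Stieltjes Strings}
\label{sec2}

\subsection{Notation}

By a \emph{correlation kernel} we mean a continuous, real, positive semidefinite kernel $R$ on $[0,\infty)$ with $R(t,t)=1$. We write $R(s,t)=\langle\gamma(s),\gamma(t)\rangle$, where $\gamma$ is a continuous path of unit vectors whose span is dense in a real Hilbert space $H$. Set
$$
e=\gamma(0),\qquad \Pi=I-e\otimes e,\qquad R^\circ(s,t)=R(s,t)-R(s,0)R(0,t).
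$$
In the applications $e$ is, up to sign, the standardized score, and $R$ and $R^\circ$ correspond to a known and an estimated parameter.

A \emph{weight} is a finite Borel measure $w$ on $[0,\infty)$. It defines the positive trace-class operators
$$
A_w=\int\gamma(t)\otimes\gamma(t)\dd w(t),\qquad B_w=\Pi A_w\Pi,
$$
and $\tr A_w$ is the total mass of $w$. Their positive eigenvalues are those of the integral operators on $L^2(w)$ with kernels $R$ and $R^\circ$. We list these eigenvalues in non-increasing order, with multiplicities, and call the two lists the \emph{spectra of $w$}. By Cramer's rule for Fredholm determinants,
\begin{equation}\label{cramer}
\langle(I+zA_w)^{-1}e,e\rangle=\frac{\det(I+zB_w)}{\det(I+zA_w)}.
\end{equation}

Two infinite sequences $\lambda,\mu$ form a \emph{strictly interlacing pair} if
$$
\lambda_1>\mu_1>\lambda_2>\mu_2>\cdots>0\quad\text{and}\quad\sum_k\lambda_k<\infty .
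$$
Our hypothesis on the kernel will be
\begin{equation}\label{decay}
\lim_{t\to\infty}R(s,t)=0\quad\text{for every }s\ge0.
\end{equation}
Equivalently, $\gamma(t)\to0$ weakly as $t\to\infty$.

\subsection{The Markov kernel}

Fix $N\ge1$ and define the open subsets of $\bR^{2N}$
\begin{align*}
\mathcal X&=\{(t,w):0<t_1<\cdots<t_N,\ w_1,\ldots,w_N>0\},\\
\mathcal Y&=\{(\lambda,\mu):\lambda_1>\mu_1>\cdots>\lambda_N>\mu_N>0\}.
\end{align*}
A point of $\mathcal X$ represents the weight with mass $w_j$ at $t_j$. Its spectra are the positive eigenvalues of $M$ and $M-vv'$, where
\begin{equation}\label{matrices}
M=\big(\sqrt{w_iw_j}\,R(t_i,t_j)\big),\qquad v=\big(\sqrt{w_j}\,R(0,t_j)\big).
\end{equation}
Let $F_R:\mathcal X\to\bR^{2N}$ be the continuous map that lists the ordered eigenvalues of these two matrices.

We use the following form of Stieltjes' theorem \cite[Supplement II]{GK}. A function $c+\sum_{k=1}^Nc_k/(z+z_k)$, with $c,c_k>0$ and $0=z_1<\cdots<z_N$, can be written in exactly one way as $l_0+1/a_1(z)$, where
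\begin{equation}\label{fraction}
a_N=m_Nz,\qquad a_j=m_jz+\frac1{l_j+1/a_{j+1}}\quad(j<N),
\end{equation}
and $l_0,\ldots,l_{N-1},m_1,\ldots,m_N$ are positive. The next lemma is the classical inverse problem for a string, in our notation.

\begin{lemma}\label{string}
Let $R_0(s,t)=e^{-|s-t|}$. Each point of $\mathcal Y$ has exactly one preimage under $F_{R_0}$.
\end{lemma}

\begin{proof}
Put $x_0=1$, $x_j=e^{2t_j}$, $l_j=x_{j+1}-x_j$ and $m_j=w_j/x_j$. This identifies $\mathcal X$ with the set of all positive $l_j,m_j$. The entries of $M$ and $M-vv'$ become
$$
\sqrt{m_im_j}\,\min(x_i,x_j)\quad\text{and}\quad\sqrt{m_im_j}\,\min(x_i-1,x_j-1).
$$
For $z>0$ and a Brownian motion $W$, we therefore have
$$
\det(I+zM)^{-1/2}=E\exp\Big(-\tfrac z2\sum_jm_jW(x_j)^2\Big).
$$
The same holds for $M-vv'$, with the first time increment $l_0+1$ replaced by $l_0$. We integrate out the increments from right to left, using
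$$
E\exp\big(-\tfrac a2(y+W(l))^2\big)=(1+al)^{-1/2}\exp\Big(-\frac{y^2}{2(l+1/a)}\Big).
$$
With the notation (\ref{fraction}), this gives
\begin{equation}\label{ratio}
\frac{\det(I+zM)}{\det(I+z(M-vv'))}=\frac{1+(l_0+1)a_1}{1+l_0a_1}=1+\frac1{l_0+1/a_1}.
\end{equation}

For $(\lambda,\mu)\in\mathcal Y$, write $\prod_k(1+\lambda_kz)/(1+\mu_kz)=1+g(z)$. Then
$$
g(z)=\sum_{k=1}^N\frac{b_kz}{1+\mu_kz},\qquad
b_k=(\lambda_k-\mu_k)\prod_{j\ne k}\frac{\mu_k-\lambda_j}{\mu_k-\mu_j}>0.
$$
Thus $g'>0$ on the real line away from the poles, and $g(\infty)>0$. The zeros of $g$ are $0$ and one point between each two consecutive poles. Hence Stieltjes' theorem applies to $1/g$, and (\ref{ratio}) equals $1+g$ at exactly one point of $\mathcal X$. Since the numerator and denominator of $1+g$ are coprime and of degree $N$, that equality is equivalent to $F_{R_0}(t,w)=(\lambda,\mu)$.
\end{proof}

\section{The Inverse Eigenvalue Problem}
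\label{sec3}

\subsection{The existence of a weight with two given spectra}

\begin{theorem}\label{main}
Let $R$ be a correlation kernel that satisfies (\ref{decay}). Then $F_R(\mathcal X)\supset\mathcal Y$ for every $N$. Moreover, every strictly interlacing pair is the pair of spectra of some weight.
\end{theorem}

\begin{remark}
The proof joins $R$ to $R_0$ by a line segment. A solution could be lost along the way only if an atom vanished, reached $0$, met another atom, or escaped to infinity. The first three events create a zero eigenvalue, and the fourth creates an eigenvalue common to both spectra. Strict interlacing excludes all four.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $y=(\lambda,\mu)\in\mathcal Y$ and set $R_u=(1-u)R_0+uR$ for $0\le u\le1$. We claim that
$$
\mathcal Z=\{(u,t,w)\in[0,1]\times\mathcal X:F_{R_u}(t,w)=y\}
$$
is compact. On $\mathcal Z$ we have $\lambda_N\le w_j\le\lambda_1$, because $w_j$ is a diagonal entry of $M$. Any sequence in $\mathcal Z$ therefore has a subsequence along which $u$, $w$, $M$ and $v$ converge and each $t_j$ converges in $[0,\infty]$. The limiting matrices $M$ and $M-vv'$ still have eigenvalues $\lambda$ and $\mu$.

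Let $J$ be the set of indices $j$ for which $t_j\to\infty$. For $i\notin J$ and $j\in J$, the vector $\gamma(t_i)$ converges in norm while $\gamma(t_j)\to0$ weakly. Hence, in the limit, $M_{ij}=0$, and likewise $v_j=0$. If $J$ were nonempty, the block $(M_{ij})_{i,j\in J}$ would be a direct summand of both $M$ and $M-vv'$. Then $\lambda$ and $\mu$ would have a common term, which is false. So every $t_j$ has a finite limit.

If two of these limits coincide, then $M$ has two proportional rows, contrary to $\lambda_N>0$. If $t_1\to0$, then the first row of $M-vv'$ vanishes, contrary to $\mu_N>0$. Thus the limit belongs to $\mathcal Z$, and the claim is proved.

Choose a bounded open set $U$ with $\overline U\subset\mathcal X$ and $\mathcal Z\subset[0,1]\times U$. By homotopy invariance, the Brouwer degree $\deg(F_{R_u},U,y)$ does not depend on $u$. By Lemma \ref{string}, $y$ has one preimage under $F_{R_0}$, and $F_{R_0}$ is injective on the open set $F_{R_0}^{-1}(\mathcal Y)$. A continuous injection has local degree $\pm1$ \cite[Chapter 3]{Ll}. Hence $\deg(F_R,U,y)=\pm1$, and so $y\in F_R(\mathcal X)$.

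Now let $(\lambda,\mu)$ be a strictly interlacing pair, and put $\Lambda=\sum_k\lambda_k$. Let $w^{(N)}$ be a weight whose spectra are the first $N$ terms of $\lambda$ and $\mu$. Its mass is less than $\Lambda$. Along a subsequence, $w^{(N)}$ converges vaguely on $[0,\infty)$ to a weight $w$ of mass at most $\Lambda$.

For $f\in H$, the $H$-valued function $\langle f,\gamma(t)\rangle\gamma(t)$ is continuous and tends to $0$ in norm as $t\to\infty$. Hence $A_{w^{(N)}}f\to A_wf$ in norm. As the operators are positive, the resolvents in (\ref{cramer}) converge strongly for $z>0$, and we obtain
\begin{equation}\label{limitratio}
\frac{\det(I+zB_w)}{\det(I+zA_w)}=\frac{\prod_{k\ge1}(1+\mu_kz)}{\prod_{k\ge1}(1+\lambda_kz)}.
\end{equation}
This extends to an identity of meromorphic functions. The right side has a pole at each $-1/\lambda_k$, so each $\lambda_k$ is an eigenvalue of $A_w$. Since $\tr A_w\le\Lambda$, these eigenvalues are simple and there are no other positive ones. The denominators in (\ref{limitratio}) therefore agree, and so do the numerators.
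\end{proof}

\subsection{Totally positive kernels}

The kernel $R$ is \emph{strictly totally positive} if $\det(R(s_i,t_j))>0$ for all $k\ge1$, $0\le s_1<\cdots<s_k$ and $0\le t_1<\cdots<t_k$. For such kernels, neither the hypothesis nor the conclusion of Theorem \ref{main} can be improved. Part (i) below uses the classical oscillation argument of Kellogg, Gantmacher and Krein; see \cite{GK}, and \cite{GPT,HR} for related uses in goodness-of-fit testing.

\begin{theorem}\label{tp}
Let $R$ be a strictly totally positive correlation kernel.

\noindent(i) The spectra of every weight of infinite support form a strictly interlacing pair.

\noindent(ii) Every strictly interlacing pair arises in this way if and only if (\ref{decay}) holds. If (\ref{decay}) fails, then $\sum_k\lambda_k/\lambda_1$ is bounded over all nonzero weights.
\end{theorem}

\begin{proof}
(i) Consider the integral operator with kernel $\det(R(s_i,t_j))$ on $\{t_1<\cdots<t_k\}$, equipped with the nonzero measure $w^{\otimes k}$. Its eigenvalues are the products $\lambda_{i_1}\cdots\lambda_{i_k}$ with $i_1<\cdots<i_k$. By Jentzsch's theorem, the largest eigenvalue of a bounded, symmetric, strictly positive kernel is positive and simple, and has a positive eigenfunction. As $k$ is arbitrary, $\lambda_k>\lambda_{k+1}>0$ for all $k$.

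Let $f_i$ be the corresponding eigenvectors of $A_w$, and put $\phi_i(t)=\langle f_i,\gamma(t)\rangle$. The $\phi_i$ are continuous and orthogonal in $L^2(w)$, and the eigenfunction just mentioned is a multiple of $\det(\phi_i(t_j))_{i,j\le k}$. Its eigenvalue equation holds pointwise, so this determinant has one strict sign for all $0\le t_1<\cdots<t_k$. In particular, $\phi_k$ has at most $k-1$ zeros in $[0,\infty)$.

Suppose that $\phi_k(0)=0$. Then $\phi_k$ changes sign at points $\tau_1,\ldots,\tau_m$, where $m\le k-2$. Let $\psi(t)$ be the determinant of $\phi_1,\ldots,\phi_{m+1}$ at $\tau_1,\ldots,\tau_m,t$. This function changes sign at each $\tau_i$ and has no other zeros. Thus $\phi_k\psi$ has constant sign and finitely many zeros, which contradicts $\int\phi_k\psi\dd w=0$.

Hence $\langle f_k,e\rangle\ne0$, and the left side of (\ref{cramer}) has a pole at $-1/\lambda_k$. Since $\lambda_k$ is simple, it is not an eigenvalue of $B_w$. The inequalities $\lambda_k\ge\mu_k\ge\lambda_{k+1}$, given by the min-max principle, are therefore strict.

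(ii) Sufficiency is Theorem \ref{main}; the weight found there has infinite support because $A_w$ has infinite rank. For necessity, total positivity gives $R(s,t)\le R(s,s')R(s',t)$ for $s\le s'\le t$. If (\ref{decay}) fails at $s$, then $R(s,t)$ decreases to some $c\in(0,1)$, and $R\ge c$ on $[s,\infty)^2$. By continuity, we can cover $[0,\infty)$ by finitely many intervals $I_1,\ldots,I_L$ with $R\ge c$ on each $I_i^2$. Testing on their indicator functions gives $\lambda_1\ge c\max_iw(I_i)\ge(c/L)\sum_k\lambda_k$. This inequality fails for some strictly interlacing pairs.
\end{proof}

\section{Tests with Prescribed Limiting Null Distributions}
\label{sec4}

\subsection{Hankel transform tests for the gamma distributions}

Let $\alpha\ge1/2$, and let $X_1,\ldots,X_n$ be a random sample from $Gamma(\alpha,1)$. Put $Y_i=X_i/\overline X_n$, and define the Hankel kernel
$$
j_\alpha(x)=\Gamma(\alpha)x^{(1-\alpha)/2}J_{\alpha-1}(2\sqrt x)=\sum_{k\ge0}\frac{(-x)^k}{k!\,(\alpha)_k},\qquad x\ge0.
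$$
It satisfies $|j_\alpha|\le1$, $j_\alpha'=-j_{\alpha+1}/\alpha$ and $Ej_\alpha(tX_1)=e^{-t}$. The empirical Hankel processes for known and for estimated rate are
\begin{align*}
V_n(t)&=n^{-1/2}\sum_{i=1}^n\big[j_\alpha(tX_i/\alpha)-e^{-t/\alpha}\big],\\
Z_n(t)&=n^{-1/2}\sum_{i=1}^n\big[j_\alpha(tY_i)-e^{-t/\alpha}\big].
\end{align*}
For $p=0,1,2$, let
$$
K_p(s,t)=e^{-(s+t)/\alpha}\sum_{k\ge p}c_k(st)^k,\qquad c_k=\frac1{\alpha^{2k}k!\,(\alpha)_k}.
$$
By \cite[Subsection 3.2]{HR}, $V_n$ has covariance $K_1$, and the process
$$
\widetilde Z_n(t)=V_n(t)+\alpha^{-2}te^{-t/\alpha}\sqrt n(\overline X_n-\alpha)
$$
has covariance $K_2$. With $\sigma^2(t)=K_1(t,t)$, define
$$
U_n^2(w)=\int\frac{V_n^2}{\sigma^2}\dd w,\qquad T_n^2(w)=\int\frac{Z_n^2}{\sigma^2}\dd w.
$$
At $t=0$ the integrands take their limiting values, $n(\overline X_n-\alpha)^2/\alpha$ and $0$. The statistic of \cite{HR} is $T_n^2(w)$ with $\dd w=\sigma^2\dd P_0$, where $P_0$ is the $Gamma(\alpha,1)$ distribution.

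\begin{theorem}\label{hankel}
Let $\alpha\ge1/2$, and let $\lambda,\mu$ be non-increasing, nonnegative, summable sequences. There is a weight $w$ of infinite support such that
\begin{equation}\label{limits}
U_n^2(w)\xrightarrow{d}\sum_k\lambda_k\chi^2_{1k}\quad\text{and}\quad T_n^2(w)\xrightarrow{d}\sum_k\mu_k\chi^2_{1k}
\end{equation}
if and only if $(\lambda,\mu)$ is a strictly interlacing pair.
\end{theorem}

\begin{proof}
Let $G(x)=\sum_{k\ge0}c_{k+1}x^k$. The correlation kernel $R$ of $V_n$ is given by the path
$$
\gamma(t)=G(t^2)^{-1/2}\big(\sqrt{c_{k+1}}\,t^k\big)_{k\ge0}\in\ell^2,
$$
and $R^\circ(s,t)=K_2(s,t)/(\sigma(s)\sigma(t))$. Each coordinate of $\gamma(t)$ tends to $0$ as $t\to\infty$, so (\ref{decay}) holds. By the Cauchy--Binet formula, $\det(G(s_it_j))$ is a positive combination of products of two generalized Vandermonde determinants. All the products are nonnegative and the first is positive, so $R$ is strictly totally positive.

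The law of a weighted sum of chi-square variables determines its coefficients, through its Laplace transform. By Theorem \ref{tp}, it remains only to prove (\ref{limits}) for an arbitrary weight $w$ with spectra $\lambda,\mu$. The Central Limit Theorem in $L^2(w)$ and the Karhunen--Lo\`eve expansion give the first limit. They also give the second, with $\widetilde Z_n$ in place of $Z_n$.

Since $j_\alpha''$ is bounded, Taylor's theorem yields, uniformly for bounded $t$,
$$
Z_n(t)=V_n(t)+\sqrt n\Big(\frac{\alpha}{\overline X_n}-1\Big)\frac1n\sum_{i=1}^n\frac{tX_i}{\alpha}\,j_\alpha'\Big(\frac{tX_i}\alpha\Big)+O_p(n^{-1/2}).
$$
The summands have mean $-(t/\alpha)e^{-t/\alpha}$. By the Law of Large Numbers, the integral of $(Z_n-\widetilde Z_n)^2/\sigma^2$ over any compact subinterval of $(0,\infty)$ tends to $0$ in probability.

To control the rest of the half-line, note that $(\alpha Y_1,\ldots,\alpha Y_n)$ has the conditional law of $(X_1,\ldots,X_n)$ given $\sum X_i=n\alpha$. Let $g_a$ be the $Gamma(a,1)$ density. Relative to the i.i.d.\ law, any $m\le\lceil n/2\rceil$ of these variables have the density
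$$
g_{(n-m)\alpha}(n\alpha-x_1-\cdots-x_m)/g_{n\alpha}(n\alpha).
$$
By Stirling's formula this is at most a constant $C$ for all large $n$. Splitting the sum that defines $Z_n$ into two halves, we get $EZ_n^2(t)\le2C\sigma^2(t)$ for all $t$. Also $E\widetilde Z_n^2(t)\le\sigma^2(t)$, and both standardized processes vanish at $0$. Since $w$ is finite, the contribution from outside a large compact subinterval is uniformly small in mean. Hence $(Z_n-\widetilde Z_n)/\sigma\to0$ in probability in $L^2(w)$.
\end{proof}

\begin{example}
Let $\alpha=1$ and $u=1-e^{-x}$. The operator of the Cram\'er--von Mises statistic has eigenvalues $(k\pi)^{-2}$ and eigenfunctions $\cos k\pi u$. Estimating the rate compresses it to the orthogonal complement of $x-1$ \cite{Dar}. Now
$$
\Big|\int_0^1\log(1-u)\cos k\pi u\dd u\Big|=\frac1{k\pi}\int_0^{k\pi}\frac{\sin v}{v}\dd v\ne0,
$$
so the two spectra interlace strictly, by (\ref{cramer}). Thus there is a Hankel transform test of exponentiality that has the asymptotic critical values of the Cram\'er--von Mises test, both when the rate is known and when it is estimated.
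\end{example}

\subsection{Natural exponential families}

Let $\{P_\theta\}$ be a natural exponential family on $\bR$ with infinite support. Fix an interior parameter value $\theta_0$, and sample from $P_{\theta_0}$. Let $\mathbb P_n$ be the empirical measure and $\hat\theta$ the maximum likelihood estimator. Take $k_t(x)$ to be the Laplace kernel $(1-e^{-tx})/t$ or the sine kernel $\sin(tx)/t$, with $k_0(x)=x$. Let $\gamma(t)\in L^2(P_{\theta_0})$ be $k_t$ standardized to mean $0$ and variance $1$, and define
\begin{align*}
U_n^2(w)&=n\int[(\mathbb P_n-P_{\theta_0})\gamma(t)]^2\dd w(t),\\
T_n^2(w)&=n\int[(\mathbb P_n-P_{\hat\theta})\gamma(t)]^2\dd w(t).
\end{align*}

\begin{theorem}\label{nef}
(i) For the sine kernel, if $P_{\theta_0}$ has a Lebesgue density, then every strictly interlacing pair satisfies (\ref{limits}) for some weight.

\noindent(ii) For the Laplace kernel, suppose that the support has a finite left endpoint $a$. Then every weight of infinite support satisfies (\ref{limits}) with a strictly interlacing pair. All such pairs occur if and only if $P_{\theta_0}(\{a\})=0$.
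\end{theorem}

\begin{proof}
The path $\gamma$ is continuous, by dominated convergence, and $e=\gamma(0)$ is the standardized score. In $L^2(P_{\theta_0})$ we have
$$
\dd P_{\hat\theta}/\!\dd P_{\theta_0}=1+(\mathbb P_ne)\,e+o_p(n^{-1/2}).
$$
Therefore $\sqrt n(\mathbb P_n-P_{\hat\theta})\gamma(t)=\sqrt n\,\mathbb P_n\Pi\gamma(t)+o_p(1)$, uniformly in $t$. So (\ref{limits}) holds with the spectra of $w$. Part (i) now follows from Theorem \ref{main} and the Riemann--Lebesgue lemma.

For (ii), write $k_t(x)=\int_0^xe^{-ty}\dd y$. The determinant of $1,k_{t_1},\ldots,k_{t_r}$ at $x_0<\cdots<x_r$ is the integral of $\det(e^{-t_iy_j})$ over $x_{j-1}<y_j<x_j$. For increasing $t_i$, it thus has a strict sign depending only on $r$. By Andr\'eief's identity, each minor of $R$ is a positive multiple of the integral of a product of two such determinants. Hence $R$ is strictly totally positive.

As $t\to\infty$, the unit vector $e^{-tx}/\|e^{-tx}\|$ concentrates at $a$. If there is no atom at $a$, it tends weakly to $0$, and so does $\gamma(t)$. Otherwise $\gamma(t)$ tends to the standardized indicator of $\{x>a\}$, which is positively correlated with $e$. Theorem \ref{tp} completes the proof.
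\end{proof}

In particular, for generating function tests of a Poisson distribution, the ratio $\sum_k\lambda_k/\lambda_1$ is bounded over all weights on $(0,1]$.

\subsection{Consistent and asymptotically distribution-free tests}

Theorem \ref{main} gives no control over the support of the weight, and so does not ensure consistency. If only one spectrum is prescribed, we can make the support dense and also accommodate unknown shape parameters.

\begin{lemma}\label{dense}
Let $\Theta$ be a compact metric space. Let $K_\theta$, $\theta\in\Theta$, be uniformly bounded, strictly positive definite kernels on a set $\mathcal T$, with each $K_\theta(s,t)$ continuous in $\theta$. Suppose that some sequence $s_m$ satisfies
$$
K_\theta(s_m,s_m)\to1\quad\text{and}\quad K_\theta(s_m,t)\to0
$$
uniformly in $\theta$, for each $t$. Let $\mathcal T_0\subset\mathcal T$ be countably infinite, and let $\delta_1>\delta_2>\cdots>0$ be summable.

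Then there are distinct points $t_j$, including all of $\mathcal T_0$, and positive continuous functions $w_j(\theta)$ with $\sum_j\max_\theta w_j(\theta)<\infty$, such that for every $\theta$ the positive eigenvalues of $\big(\sqrt{w_iw_j}\,K_\theta(t_i,t_j)\big)$ are exactly the $\delta_k$.
\end{lemma}

\begin{proof}
We add one point at a time. After $N$ steps we require that the eigenvalues be $N$ distinct terms of $\delta$, the same for all $\theta$, and that their Jacobian with respect to $w_1,\ldots,w_N$ be nonsingular. Simple eigenvalues are smooth functions of the matrix, and the implicit function theorem applies uniformly on the compact set $\Theta$. We alternate between two kinds of step.

In the first kind, let $\delta_k$ be the largest unused term, and adjoin $s_m$. In the limit $m=\infty$ the matrix is block diagonal. The old masses together with $w_{N+1}=\delta_k$ then solve the enlarged system, with nonsingular Jacobian. For large $m$ there is thus a continuous solution uniformly close to this one, with $w_{N+1}\le2\delta_k$.

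In the second kind, adjoin the first unused point of $\mathcal T_0$, with mass $\epsilon u$. Let $K$ be the enlarged kernel matrix. The $N$ largest eigenvalues $\nu_j$ of $\mathrm{diag}(w_1,\ldots,w_N,\epsilon u)K$ are smooth near $\epsilon=0$. The remaining eigenvalue equals $\epsilon$ if
$$
u\,w_1\cdots w_N\det K/(\nu_1\cdots\nu_N)=1.
$$
We append this equation to the old ones. At $\epsilon=0$ the system has a solution with $u>0$, and its Jacobian is block triangular and nonsingular. It can therefore be solved for all small $\epsilon$. We take $\epsilon$ to be an unused term of $\delta$, so small that $w_{N+1}\le2^{-N}$.

In either step we can arrange that each old mass changes by a factor within $2^{-N}$ of $1$. The masses then converge uniformly to positive limits, and they are dominated by a summable sequence. The matrices consequently converge in trace norm, so their ordered eigenvalues converge. Every term of $\delta$ and every point of $\mathcal T_0$ is eventually used.
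\end{proof}

Let $P_\theta$ have a Lebesgue density $f_\theta$ on $\bR^d$, for $\theta$ in a neighborhood of a compact set $\Theta\subset\bR^p$. We use the real Fourier kernel $k_t(x)=\cos t'x+\sin t'x$, and we assume:
\begin{itemize}
\item[(A1)] The map $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2(\bR^d)$, with score $\ell_\theta$ and nonsingular information matrix $I_\theta$.
\item[(A2)] No nontrivial finite linear combination of the $k_t$, $t\ne0$, is $P_\theta$-almost surely an affine function of $\ell_\theta$.
\end{itemize}
Assumption (A2) holds for the normal and Wishart densities and for the gamma densities with both parameters unknown. In those cases every nonzero linear combination of the scores is analytic and unbounded on the connected interior of the support. Let $\hat\theta$ be an estimator with values in $\Theta$. We call it \emph{efficient at $\theta$} if $\hat\theta=\theta+I_\theta^{-1}\mathbb P_n\ell_\theta+o_p(n^{-1/2})$ under $P_\theta$.

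\begin{theorem}\label{free}
Let $\delta_1>\delta_2>\cdots>0$ be summable.

\noindent(i) For each $\alpha\ge1/2$ there is a weight for which the Hankel statistic $T_n^2(w)$ has null limit $\sum_k\delta_k\chi^2_{1k}$, and the test is consistent against every alternative on $(0,\infty)$ with finite mean.

\noindent(ii) Under (A1) and (A2), there are points $t_j\in\bR^d$ and positive continuous functions $w_j$ on $\Theta$ such that
$$
n\sum_jw_j(\hat\theta)\big[(\mathbb P_n-P_{\hat\theta})k_{t_j}\big]^2\xrightarrow{d}\sum_k\delta_k\chi^2_{1k}
$$
under $P_\theta$, for every $\theta\in\Theta$ at which $\hat\theta$ is efficient. The statistic tends to infinity almost surely under every $P\notin\{P_\theta:\theta\in\Theta\}$.
\end{theorem}

\begin{proof}
(i) The kernel $R^\circ$ is strictly positive definite on $(0,\infty)$, by the Cauchy--Binet formula. Apply Lemma \ref{dense} to it, with $s_m=m$ and $\mathcal T_0$ dense. The null limit was established in the proof of Theorem \ref{hankel}. Under an alternative, $n^{-1/2}Z_n(t)$ converges almost surely to $Ej_\alpha(tX_1/EX_1)-e^{-t/\alpha}$. This function is continuous and, by the uniqueness theorem for Hankel transforms \cite[Subsection 2.3]{HR}, is not identically zero. It is therefore nonzero at some atom of $w$.

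(ii) Let $K_\theta(s,t)$ be the covariance of the residuals of $k_s$ and $k_t$ after regression on $1$ and $\ell_\theta$. It is bounded by $2$, continuous in $\theta$ by (A1), and strictly positive definite on $\bR^d\setminus\{0\}$ by (A2). The Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$, and $k_s^2=1+\sin 2s'x$. So Lemma \ref{dense} applies with any $|s_m|\to\infty$ and with $\mathcal T_0$ dense.

Under $P_\theta$, we have $w_j(\hat\theta)\to w_j(\theta)$ in probability. Any finitely many of the variables $\sqrt n(\mathbb P_n-P_{\hat\theta})k_{t_j}$ are asymptotically centered normal with covariance $K_\theta$. Further, $nE[(\mathbb P_n-P_\theta)k_t]^2\le2$, and $\sup_t\sqrt n\,|(P_{\hat\theta}-P_\theta)k_t|=O_p(1)$. Since $\sum_j\max w_j<\infty$, the tail of the series is uniformly small in probability, and the limit follows.

Under $P$, the statistic divided by $n$ has, almost surely, limit inferior at least $\min_{\theta\in\Theta}\sum_jw_j(\theta)[(P-P_\theta)k_{t_j}]^2$. This sum is continuous in $\theta$. It is positive because the $t_j$ are dense and the transform determines the distribution.
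\end{proof}

For example, $\delta_k=(k\pi)^{-2}$ gives the classical Cram\'er--von Mises limit. Khmaladze \cite{Kh} obtains distribution-free limits by transforming the empirical process. Here the process is unchanged, and only the weight is chosen.

\section{The Eigenvalues for the Gamma Weight}
\label{sec5}

Let $\mathcal S_0$ and $\mathcal S$ be the operators on $L^2(P_0)$ with kernels $K_0$ and $K_2$, and let $\delta_1\ge\delta_2\ge\cdots$ be the positive eigenvalues of $\mathcal S$. Define $q\in(0,1)$ by $q+q^{-1}=\alpha+2$; this is $b_\alpha^2$ in \cite{HR}. Put
$$
r=q^2,\qquad\beta=\frac{1-r}{\alpha q},\qquad a_k=\frac{(\alpha)_k}{k!},\qquad\rho_k=(\alpha q)^\alpha r^k.
$$
It is proved in \cite[Subsection 3.3]{HR} that $\mathcal S_0$ has an orthonormal basis of eigenfunctions with eigenvalues $\rho_0,\rho_1,\ldots$. In this basis, the $k$th coefficients of $e^{-t/\alpha}$ and $te^{-t/\alpha}$ are
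\begin{equation}\label{coeffs}
a_k^{1/2}\beta^{\alpha/2}\rho_k\quad\text{and}\quad\alpha^2a_k^{1/2}\beta^{\alpha/2}\rho_k(q-k\beta).
\end{equation}
The following theorem establishes the conjectures in \cite[Subsections 3.3 and 3.4]{HR}.

\begin{theorem}\label{conj}
Let $\alpha\ge1/2$. Then $\rho_l>\delta_l>\rho_{l+1}$ for every $l\ge1$. In particular, no $\rho_l$, $l\ge0$, is an eigenvalue of $\mathcal S$. Further, for every $l\ge1$,
\begin{equation}\label{lambert}
\alpha\beta^{\alpha+2}\sum_{k\ne l}a_k\frac{\rho_k^2}{\rho_k-\rho_l}(l-k)^2>1+\alpha(q-l\beta)^2.
\end{equation}
\end{theorem}

\begin{proof}
The numbers $p_k=\beta^\alpha a_k\rho_k=(1-r)^\alpha a_kr^k$ form a negative binomial distribution with mean $q/\beta$ and variance $1/(\alpha\beta^2)$. Hence the right side of (\ref{lambert}) is $\alpha\beta^2\sum_kp_k(k-l)^2$. The left side minus the right side is then $\alpha\beta^2\rho_lL_l$, where
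$$
L_l=\sum_{k\ne l}\frac{p_k(k-l)^2}{\rho_k-\rho_l}
=\beta^\alpha\Big[\sum_{j=1}^l\frac{a_{l-j}\,j^2}{1-r^j}-\sum_{j\ge1}\frac{a_{l+j}\,j^2r^j}{1-r^j}\Big].
$$
Keeping only $j=1$ in the first sum, we see that $L_l>0$ provided that
$$
\Sigma:=\sum_{j\ge1}\frac{a_{l+j}}{a_{l-1}}\,j^2r^j<1.
$$

If $1/2\le\alpha\le1$, then $a_k$ is non-increasing and $r\le1/4$. So $\Sigma\le r(1+r)/(1-r)^3\le20/27$.

If $\alpha\ge1$, then $a_{l+j}/a_{l-1}\le\alpha((\alpha+1)/2)^j$. Put $x=(\alpha+1)r/2$. Since $\alpha q=(1-q)^2$ and $(\alpha+1)q<1$, we have $x<q/2$ and $\alpha x<(1-q)^2/2$. Using $1-q\le(1-q/2)^2$, we obtain
$$
\Sigma\le\frac{\alpha x(1+x)}{(1-x)^3}<\frac{(1-q)^2(1+q/2)}{2(1-q/2)^3}<\frac12.
$$
Thus $L_l>0$ in all cases, which proves (\ref{lambert}).

Next, let $D=\mathrm{diag}(\rho_k)$. The vectors $(\sqrt{p_k})$ and $(\sqrt{\alpha p_k}\,(q-k\beta))$ are orthonormal in $\ell^2$. Let $\Pi_V$ be the projection onto their orthogonal complement $V$. By (\ref{coeffs}), $\mathcal S=D^{1/2}\Pi_VD^{1/2}$, so the $\delta_k$ are the positive eigenvalues of the compression of $D$ to $V$. Consider the quadratic form
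$$
Q(x)=\sum_k(\rho_k-\rho_l)x_k^2.
$$
Its positive index on $V$ is the number of $\delta_k$ that exceed $\rho_l$. It is degenerate on $V$ exactly when some $\delta_k$ equals $\rho_l$.

Deleting the coordinate $x_l$ preserves $Q$ and maps $V$ isomorphically onto
$$
V'=\Big\{(x_k)_{k\ne l}\in\ell^2:\sum_{k\ne l}(k-l)\sqrt{p_k}\,x_k=0\Big\}.
$$
On the space of all square-summable $(x_k)_{k\ne l}$, the form $Q$ is nondegenerate and has positive index $l$. In that space, $V'$ is the $Q$-orthogonal complement of the vector $y$ with $y_k=(k-l)\sqrt{p_k}/(\rho_k-\rho_l)$, and $Q(y)=L_l>0$. Hence $Q$ is nondegenerate on $V'$, with positive index $l-1$.

Thus, for each $l\ge1$, exactly $l-1$ of the $\delta_k$ exceed $\rho_l$ and none equals it. Applying this to $l$ and to $l+1$ gives $\rho_l>\delta_l>\rho_{l+1}$.
\end{proof}

\end{document}
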